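# Pieces versus Degree: Optimal Closeness Testing of Piecewise Polynomial Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known sample bounds for learning and testing $t$-piecewise degree-$d$ distributions depend on $t$ and $d$ through the number of coefficients $t(d+1)$. We ask whether pieces and degree are really interchangeable, and show that for the two-sample problem they are not. For small constant $\varepsilon$ and $d\ge1$, deciding whether two unknown $t$-piecewise degree-$d$ distributions are equal or $\varepsilon$-far in total variation distance takes
$$\Theta\big(t^{4/5}d^{2/5}+(td)^{2/3}\big)$$
samples. The best previous bound was $O((td)^{4/5})$. More generally, we determine the sample complexity up to absolute constant factors as a joint function of $t$, $d$ and $\varepsilon$. Our tester runs in nearly linear time and only needs the two distributions to be approximately piecewise polynomial.

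It follows that knowing the breakpoints is of no help once $d\ge\sqrt t$. We also show that every tester that uses only the order of the samples needs $\Omega((td)^{4/5})$ of them, so rank tests are polynomially suboptimal even for a single polynomial.

## 1 Introduction

Piecewise polynomials have become a standard tool for inference about univariate distributions. Chan, Diakonikolas, Servedio and Sun [CDSS14] showed that a distribution close to a $t$-piecewise degree-$d$ density can be learned efficiently from $\tilde O(t(d+1)/\varepsilon^2)$ samples. They also proved a nearly matching lower bound, which holds even when the breakpoints are known. For a learner, then, only the number of coefficients matters. Later work on testing kept this accounting, and the usual recipe for a new class of distributions is to find the approximation that minimizes $t(d+1)$.

There is reason to doubt that this is always the right measure. The pieces of a histogram can have arbitrary and unrelated lengths, while the oscillations of one polynomial all live on related scales. In this paper we ask whether an algorithm can profit from that difference. We answer the question completely for *closeness testing*, where one is given samples from two unknown distributions $p,q$ and must distinguish $p=q$ from $d_{TV}(p,q)\ge\varepsilon$. Throughout we write
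$$D=d+1,\qquad k=tD.$$

### 1.1 Related work.

Closeness testing over a domain of size $n$ takes $\Theta(n^{2/3}/\varepsilon^{4/3}+\sqrt n/\varepsilon^2)$ samples [CDVV14]. Piecewise polynomial distributions can be learned from $O(k/\varepsilon^2)$ samples [ADLS17], and tested against a known density with $O(\sqrt k/\varepsilon^2)$ samples [DKN15a].

The work closest to ours is by Diakonikolas, Kane and Nikishkin [DKN15b, DKN17]. To our knowledge the following is the best previous bound for our problem.

**Theorem 1** ([DKN15b]). *Closeness of $t$-piecewise degree-$d$ distributions can be tested with $O(k^{4/5}/\varepsilon^{6/5}+\sqrt k/\varepsilon^2)$ samples.*

The proof uses only the fact that $p-q$ changes sign $O(k)$ times, and reduces the problem to testing in the $\mathcal A_{O(k)}$-distance. The bound is optimal for that distance [DKN15b], so the reduction cannot give more. For $d=0$ and constant $\varepsilon$, Theorem 1 is tight [DKN17]. We know of no earlier result that determines the dependence on the degree.

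### 1.2 Our main result.

Define
$$N(t,d,\varepsilon)=\frac{\sqrt k}{\varepsilon^2}+\frac{k^{2/3}}{\varepsilon^{4/3}}+\min\left\{\frac{t^{4/5}D^{2/5}}{\varepsilon^{6/5}},\ \frac{t^{5/6}D^{1/3}}{\varepsilon}\right\}.$$
Our algorithmic result is the following (Theorem 8 gives the details).

**Theorem 2.** [Informal statement] *Closeness of approximately $t$-piecewise degree-$d$ distributions can be tested with $O(N(t,d,\varepsilon))$ samples, in nearly linear time.*

We prove a matching lower bound (Theorem 9).

**Theorem 3.** [Informal statement] *Every closeness tester for $t$-piecewise degree-$d$ distributions uses $\Omega(N(t,d,\varepsilon))$ samples.*

The first entry of the minimum is the smaller one exactly when it is at most $t$. This agrees with [DKN17], whose histograms have $O(t+m)$ pieces when they are built to defeat $m$ samples.

### 1.3 Applications of Theorems 2 and 3.

Fix a small constant $\varepsilon$. The sample complexity is then $\Theta(k^{2/3}+(tk)^{2/5})$, which improves on Theorem 1 by a factor of order $\min\{D^{2/5},k^{2/15}\}$. For a fixed number $k$ of coefficients, the cost falls from $k^{4/5}$ to $k^{2/3}$ as pieces are traded for degree.

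The first two terms of $N$ are the cost of testing when the breakpoints are known, so the third is the price of not knowing them. That price disappears at $D\approx\sqrt t$.

The tester of [DKN15b] for constant $\varepsilon$ looks only at the order of the samples. We show that no such tester can improve on $k^{4/5}$. Table 1 summarizes these results.

| Task | Number of samples | Reference |
|---|---|---|
| Learning | $\tilde\Theta(k)$ | [CDSS14, ADLS17] |
| Testing against a known density | $\Theta(k^{1/2})$ | [DKN15a] |
| Closeness | $O(k^{4/5})$ | [DKN15b] |
| Closeness | $\Theta(t^{4/5}D^{2/5}+k^{2/3})$ | Theorems 8, 9 |
| Closeness, known breakpoints | $\Theta(k^{2/3})$ | Corollary 16 |
| Closeness, rank testers, $d\ge2$ | $\Theta(k^{4/5})$ | Theorem 17, [DKN15b] |

*Table 1: Sample complexity for $t$-piecewise degree-$d$ distributions at small constant $\varepsilon$.*

### 1.4 Our approach and techniques.

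**The algorithm.** We first give some intuition. With $m\ll t$ samples most pieces are never seen, so the tester cannot locate the oscillations of $p-q$. However, one sample inside a piece is enough to supply a unit of length: at distance $\rho$ from it, bins of width about $\rho/D$ are narrow enough for much of the piece. We therefore draw a set of reference points and use bins whose width is proportional to their distance from this set. These are *Whitney partitions*.

For constant $\varepsilon$, an $m/t$ fraction of the pieces receive a reference point. A collision statistic then has signal about $(m/t)\cdot m^2/k$ against noise $\sqrt m$, and these balance at $m=t^{4/5}D^{2/5}$.

The tight bound needs two more ingredients. One is a weighted inequality for polynomials, which shows that refining a Whitney partition reduces the noise geometrically. The other is a second reference set, which handles oscillations that are very small compared with their distance from the first.

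The collision statistic is from [CDVV14]. Using samples to control its variance, and testing on a hierarchy of partitions, are ideas from [DKN15a, DKN15b, DK16]. Dyadic intervals that avoid a set of samples appear in [DKN17], in a tester whose cost grows with the domain size. Partitions like the cells of Section 3.2 are used for learning in [HJOR22].

**The lower bound.** Following [DKN17], we shrink each hard piece by a random exponential factor, so that pairs of samples reveal nothing, and we add heavy decoy pieces. In our construction a triple is informative only with probability $O(1/D)$, and the decoys are designed to produce this rare kind of triple with constant probability. Together these gain a factor $D^2$ in $\chi^2$-divergence.

**Structure of this paper.** Section 2 collects tools. Section 3 proves the upper bound and Section 4 gives applications. Appendix A proves the lower bound.

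## 2 Preliminaries

All distributions have densities on $[-1,1)$. We write $f(S)=\int_Sf$, and $|S|$ for Lebesgue measure. As in [CDSS14], a distribution is *$(\tau,t)$-piecewise degree-$d$* if it is within total variation distance $\tau$ of a density that is a polynomial of degree at most $d$ on each of $t$ intervals partitioning $[-1,1)$.

Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Arithmetic, floor, and rounding to a power of two take unit time. For the two unknown distributions we set
$$\mu=(p+q)/2,\qquad f=p-q,$$
so that $|f|\le2\mu$. A *sample of rate $n$* consists of $\mathrm{Poi}(n)$ independent draws.

**Approximation theory.** We write $T_n$ for the Chebyshev polynomial of degree $n$, and use two classical facts (see [DL93, DT87]).

**Fact 4.** *(a) Every degree-$d$ polynomial $P$ on $[-1,1]$ satisfies $\|\sqrt{1-x^2}\,P'\|_1=O(d)\|P\|_1$ and $\|P'\|_1=O(d^2)\|P\|_1$.*

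*(b) Let $\kappa(u)=D(1+D|u|)^{-2}$. Every trigonometric polynomial of degree at most $D$ equals its convolution with the de la Vallée Poussin kernel, whose absolute value is $O(\kappa(u))$ for $|u|\le\pi$.*

**The collision statistic.** Let $\Pi$ be a countable partition of the domain, up to a finite set, into *bins*. Draw a test sample of rate $m$ from each of $p$ and $q$, and let $X_b,Y_b$ be the counts in bin $b$. Define the statistic, its signal and its noise by
$$Z(\Pi)=\sum_b\big((X_b-Y_b)^2-X_b-Y_b\big),\quad S(\Pi)=m^2\sum_bf(b)^2,\quad \nu(\Pi)=m^2\sum_b\mu(b)^2.$$

**Lemma 5.** *Let $\Pi$ be a random partition, independent of the test samples, with $\mathbb E\,\nu(\Pi)\le v$. For every $\xi>0$,*
$$\Pr\big[|Z-S|>S/2+\xi\big]\le 8v/\xi^2+4\sqrt v/\xi.$$

*Proof.* Given $\Pi$, the Poisson moment calculation in [CDVV14, Proposition 6] gives $\mathbb EZ=S$ and
$$\operatorname{Var}Z=\sum_b\big(8m^2\mu(b)^2+8m^3\mu(b)f(b)^2\big)\le8\nu+8\sqrt\nu\,S.$$
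Apply Chebyshev's inequality, using $(S/2+\xi)^2\ge\max\{\xi^2,2S\xi\}$, and average over $\Pi$. ∎

### 2.1 Whitney partitions.

Let $R\subset(-1,1)$ be finite. Put $\bar R=R\cup\{-1,1\}$ and $\rho(x)=\operatorname{dist}(x,\bar R)$. The *gaps* of $R$ are the components of $(-1,1)\setminus R$.

For an integer $i\ge0$, let $\mathcal W_i(R)$ consist of the maximal dyadic intervals $b\subset(-1,1)$ with $|b|\le2^{-i-3}\operatorname{dist}(b,\bar R)$. These bins partition each gap, and
$$2^{-i-5}\rho(x)<|b|\le2^{-i-3}\rho(x)\qquad\text{for all }x\in b.\tag{1}$$
For the lower bound, note that the dyadic parent of $b$ is at distance less than $2^{i+4}|b|$ from $\bar R$. Hence $\rho(x)<(2^{i+4}+2)|b|$.

**Definition 6.** A partition *resolves* an interval $B$ *at cost $\Lambda$* if at most $\Lambda$ of its bins, all contained in $B$, cover at least half the length of $B$. The *level* of $B$ with respect to $R$ is
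$$\ell_R(B)=\big\lceil\log_2\big(1+\operatorname{dist}(B,\bar R)/|B|\big)\big\rceil.$$

**Lemma 7.** *If $i=\ell_R(B)$, then $\mathcal W_i(R)$ resolves $B$ at cost $512\max\{1,\#(R\cap B)\}$.*

*Proof.* Let $\Delta=\operatorname{dist}(B,\bar R)$ and $r=\#(R\cap B)$. On $B$ we have $\rho\le\Delta+|B|\le2^i|B|$, so every bin meeting $B$ has length at most $|B|/8$.

Remove from $B$ the points within $|B|/8$ of its ends and, if $r\ge1$, the points within $|B|/(8r)$ of $R\cap B$. The remaining set $E$ has measure at least $|B|/2$, and the bins meeting $E$ lie inside $B$.

If $r=0$, then $\rho\ge(\Delta+|B|)/8>2^{i-4}|B|$ on $E$, so by (1) these bins are longer than $|B|/512$. If $r\ge1$, then $i=0$ and they are longer than $|B|/(256r)$. ∎

## 3 Main result: Testing closeness of piecewise polynomial distributions with optimal sample complexity

In this section we prove the following.

**Theorem 8.** *Let $0<\varepsilon\le1$, and let $p,q$ be $(\tau,t)$-piecewise degree-$d$ with $\tau\le\varepsilon/200$. Write $N=N(t,d,\varepsilon)$. The algorithm* `Test-Piecewise-Poly`*$(t,d,\varepsilon)$ uses $O(N)$ samples and $O(N\log^2N)$ time. With probability at least $9/10$, it accepts if $p=q$ and rejects if $d_{TV}(p,q)\ge\varepsilon$.*

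Section 3.1 states the matching lower bound. Sections 3.2 and 3.3 estimate the signal and the noise of a Whitney partition. Section 3.4 gives the algorithm and Section 3.5 completes its analysis.

### 3.1 An information-theoretic lower bound.

**Theorem 9.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for all $k=t(d+1)\ge2$ and $\varepsilon\le\varepsilon_0$. Suppose an algorithm distinguishes $p=q$ from $d_{TV}(p,q)\ge\varepsilon$ with probability $2/3$, for all $t$-piecewise degree-$d$ densities $p,q$. Then it uses $\Omega(N(t,d,\varepsilon))$ samples.*

The proof is in Appendix A.

### 3.2 Locating the discrepancy.

Let $p_0,q_0$ be $t$-piecewise degree-$d$ densities that are $\tau$-close to $p,q$. Put $\mu_0=(p_0+q_0)/2$ and $f_0=p_0-q_0$, so that $\|\mu-\mu_0\|_1\le2\tau$ and $\|f-f_0\|_1\le4\tau$. For the rest of Section 3, a *piece* is one of the at most $2t$ intervals in the common refinement of the two partitions. The objects defined here are used only in the analysis.

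Parametrize a piece $I$ with midpoint $c_I$ by
$$x(\theta)=c_I-\tfrac{|I|}2\cos\theta,\qquad0\le\theta\le\pi.$$
Cut it into $2AD$ *cells* of equal length in $\theta$, where $A$ is a large absolute integer constant. There are $O(k)$ cells in all.

In each half of a piece, order the cells $B_0,B_1,\dots$ from the endpoint towards the midpoint. Then $|B_j|$ is proportional to $\sin\frac{(j+1/2)\pi}{2AD}$. Thus $|B_j|$ increases with $j$, while $|B_j|/(j+\frac12)$ decreases. A *run* is a sequence of consecutive cells in one half of a piece.

**Lemma 10.** *Let $U$ be a run and let $R$ be a finite set.*

*(a) Suppose $U$ has at most $L$ cells. If a cell $B$ of $U$, or an earlier cell of $U$, meets $R$, then $\ell_R(B)\le\lceil\log_2L\rceil$.*

*(b) At most $O\big(2^i(1+\#(R\cap U))\big)$ cells of $U$ have level at most $i$.*

*Proof.* Earlier cells are no longer than $B$, so in (a) we have $\operatorname{dist}(B,R)\le(L-1)|B|$.

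For (b), the $s\le j$ cells just before $B_j$ have total length at least $|B_j|\cdot s(j-s/2)/(j+\frac12)\ge s|B_j|/3$. Any $s$ cells after $B_j$ have total length at least $s|B_j|$. Suppose $B$ is more than $3\cdot2^i$ positions away from both ends of $U$ and from every cell of $U$ that meets $R$. Then $\operatorname{dist}(B,\bar R)\ge2^i|B|$, so $\ell_R(B)>i$. ∎

The *weight* of a cell is $w_B=|f(B)|\le2\mu(B)$. Let $\operatorname{osc}_B(f)=\int_B\big|f-f(B)/|B|\big|$, and call $B$ a *bump* if $\operatorname{osc}_B(f)\le w_B/4$.

**Lemma 11.** *(a) If $d_{TV}(p,q)\ge\varepsilon$, then the bumps have total weight at least $\varepsilon$.*

*(b) If $\Pi$ resolves a family of bumps at total cost $\Lambda$, then their total weight is at most $4\sqrt{\Lambda\,S(\Pi)}/m$.*

*Proof.* (a) Rescale a piece to $[-1,1]$. Each point $x$ of a cell $B$ then satisfies $|B|=O\big(\sqrt{1-x^2}/(AD)+(AD)^{-2}\big)$. Since $\operatorname{osc}_B(f_0)\le|B|\int_B|f_0'|$, Fact 4(a) gives $\sum_B\operatorname{osc}_B(f_0)=O(1/A)\|f_0\|_1$. We have $\|f\|_1\ge2\varepsilon\ge400\tau$, so for large $A$,
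$$\sum_B\operatorname{osc}_B(f)\le O(1/A)\|f_0\|_1+8\tau\le\|f\|_1/20.$$
Hence $\sum_Bw_B\ge\frac{19}{20}\|f\|_1$. The cells that are not bumps contribute at most $\frac4{20}\|f\|_1$ to this sum.

(b) If $B$ is a bump and $E\subseteq B$ has $|E|\ge|B|/2$, then $|f(E)|\ge w_B/2-w_B/4$. So the sum of $|f(b)|$ over the resolving bins is at least a quarter of the total weight. Now apply Cauchy–Schwarz. ∎

### 3.3 Refinement reduces the noise.

For an arbitrary $\mu$, shrinking the bins by a given factor need not reduce $\nu$. Part (b) of the next lemma shows that it does for piecewise polynomials, until the contribution of the breakpoints takes over.

**Lemma 12.** *Let $R$ be a sample of rate $n$ from $\mu$, and let $i\ge0$.*

*(a) $\mathbb E\,\nu(\mathcal W_i(R))\le2m^2/n$.*

*(b) If $n=m$, then $\mathbb E\,\nu(\mathcal W_i(R))=O\big(2^{-i}(m+k)+t+\tau m\big)$.*

*Proof.* For fixed $x\in(-1,1)$, let $J(x)$ be the gap containing $x$. Its mass is stochastically dominated by a sum of two independent exponentials of rate $n$. Therefore
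$$\mathbb E\,\mu(J(x))\le2/n,\qquad\mathbb E\,\mu(J(x))^2\le6/n^2.\tag2$$
Part (a) follows from $\sum_b\mu(b)^2\le\sum_J\mu(J)^2=\int\mu(x)\,\mu(J(x))\,dx$.

For (b), let $\eta=|\mu-\mu_0|$. By (2), $\mathbb E\sum_J\mu(J)\eta(J)\le4\tau/m$. We bound $\sum_{b\subseteq J}\mu(b)^2$ for three kinds of gap.

- Gaps containing a breakpoint contribute at most $12t/m^2$ in expectation, by (2).
- A gap with $\mu_0(J)>2\mu(J)$ contributes at most $\mu(J)^2\le\mu(J)\eta(J)$.
- Call the remaining gaps *regular*. By (1), a bin $b\subseteq J$ has $\mu(b)\le\eta(J)+2^{-i}\sup_J(\rho\mu_0)$. So $J$ contributes at most $\mu(J)\eta(J)+2^{-i}\mu(J)\sup_J(\rho\mu_0)$.

It therefore suffices to prove, for each piece $I$, that
$$\mathbb E\sum_{\text{regular }J\subseteq I}\mu(J)\sup_J(\rho\mu_0)=O\Big(\frac{\mu_0(I)}m+\frac D{m^2}\Big).\tag3$$

The function $M(\theta)=\mu_0(x(\theta))\,x'(\theta)$ is nonnegative on $[0,\pi]$, and extends to an odd trigonometric polynomial of degree at most $D$. For $\theta,\phi\in[0,\pi]$, the circular distance from $\theta$ to $-\phi$ is at least $|\theta-\phi|$. So Fact 4(b) gives
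$$M(\theta)=O(1)\int_0^\pi M(\phi)\,\kappa(\theta-\phi)\,d\phi.\tag4$$

Let $\tilde J\subseteq[0,\pi]$ be the interval of angles corresponding to a gap $J\subseteq I$. For $\theta\in\tilde J$, let $\delta(\theta)$ be the distance to the nearer end of $\tilde J$. Since $\delta\le\min\{\theta,\pi-\theta\}\le\frac\pi2\sin\theta$,
$$\rho(x(\theta))\le\tfrac{|I|}2\,\delta\,(\sin\theta+\delta)\le3\,\delta(\theta)\,x'(\theta).$$
Let $\theta_J$ maximize $\delta M$ on $\tilde J$, and put $\delta_J=\delta(\theta_J)$. Then $\sup_J(\rho\mu_0)\le3\delta_JM(\theta_J)$. By (4), the sum in (3) is at most a constant times
$$\sum_{\text{regular }J\subseteq I}\ \int_0^\pi M(\phi)\,\mu(J)\,\delta_J\,\kappa(\theta_J-\phi)\,d\phi.$$
Write $g(u)=\mu(J(x(u)))$. We split each integral according to whether $\phi\in\tilde J$.

Suppose $\phi\notin\tilde J$, so that $|\theta_J-\phi|\ge\delta_J$. Every $u$ with $|u-\theta_J|<\delta_J$ lies in $\tilde J$ and satisfies $\kappa(u-\phi)\ge\kappa(\theta_J-\phi)/4$. Hence
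$$\mu(J)\,\delta_J\,\kappa(\theta_J-\phi)\le2\int_{\tilde J}g(u)\,\kappa(u-\phi)\,du.$$
The intervals $\tilde J$ are disjoint, so these terms total at most $2\int_0^\pi\!\int_0^\pi M(\phi)g(u)\kappa(u-\phi)\,du\,d\phi$. By (2) and $\int_{\mathbb R}\kappa=2$, this has expectation at most $8\mu_0(I)/m$.

For $\phi\in\tilde J$ we use $\delta_J\kappa\le D|\tilde J|$. By regularity, this part of the integral is at most $D|\tilde J|\mu(J)\mu_0(J)\le2D|\tilde J|\mu(J)^2$. The sum over $J$ is at most $2D\int_0^\pi g^2$, which has expectation at most $12\pi D/m^2$ by (2). This proves (3). ∎

### 3.4 The algorithm.

Let $C_2$ be a large constant, and let $C_1$ be sufficiently large in terms of $C_2$. The constants hidden in $O(\cdot)$ below depend on neither. Set
$$m=\lceil C_1N\rceil,\qquad G=\max\{t,\varepsilon m\},\qquad L=\lceil k/G\rceil,$$
$$i_0=\Big\lfloor\log_2\frac k{\max\{m,t\}}\Big\rfloor,\qquad i_1=1+\Big\lceil\log_2\frac{m+k}G\Big\rceil,\qquad i_2=\lceil\log_2L\rceil.$$
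Since $G\le m+k$, we have $i_1\ge\max\{1,i_2\}$. Also $i_0<0$ exactly when $m>k$. Our bounds on the noise will be
$$v_i=V\min\{1,2^{i_0-i}\}\ \text{ with }V=\max\{m,m^2/k\},\qquad v'=\min\{m,G\}.$$

> **Algorithm** `Test-Piecewise-Poly`
>
> **Input:** parameters $t,d,\varepsilon$; sample access to $p$ and $q$
>
> **Output:** "accept" or "reject"
>
> 1. Draw independent reference samples $R,R'$ of rate $m$ from $\mu$. Set $R_0=R$. If $i_0<0$, then for $i=-1,\dots,i_0$ form $R_i$ by keeping each point of $R_{i+1}$ independently with probability $1/2$.
> 2. Define the *first family* of partitions by $\Pi_i=\mathcal W_0(R_i)$ for $i_0\le i<0$, and $\Pi_i=\mathcal W_i(R)$ for $0\le i\le i_1$. The threshold of $\Pi_i$ is $\xi_i=C_2(1+|i-i_0|)^2\sqrt{v_i}$.
> 3. Define the *second family* by letting $\Pi_i'$ be the common refinement of $\mathcal W_i(R')$ and $\Pi_{i_1}$, for $0\le i\le i_2$. The threshold of $\Pi'_i$ is $\xi_i'=C_2(1+i_2-i)^2\sqrt{v'}$.
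> 4. Draw test samples of rate $m$ from $p$ and from $q$. Reject if $Z$ exceeds the threshold on some partition. Otherwise accept.

The algorithm gives up if it needs more than $400m$ samples, which has probability at most $1/100$. There are $O(\log m)$ partitions, because $k\le m^2$. The bin of a point $x$ is found by computing $\rho(x)$ by binary search and trying the $O(1)$ lengths allowed by (1). Only occupied bins contribute to $Z$, so the running time is $O(m\log^2m)$.

### 3.5 Proof of Theorem 8.

**Claim 13.** *With probability at least $99/100$, every partition in the two families satisfies $|Z-S|\le S/2+\xi$, where $\xi$ is its threshold.*

*Proof.* We have $t+\tau m\le2G$ and $G=\Theta(2^{-i_1}(m+k))$. So Lemma 12 gives
$$\mathbb E\,\nu(\Pi_i)=O\big(\min\{m,\,2^{-i}(m+k)\}\big)\quad\text{for }0\le i\le i_1,$$
and $\mathbb E\,\nu(\Pi_i)=O(2^{-i}m)$ for $i<0$. These bounds are $O(v_i)$ in every case:

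- If $m>k$, then $v_i=\Theta(2^{-i}m)$.
- If $t\le m\le k$, then $v_i=\Theta(\min\{m,2^{-i}k\})$.
- If $m<t$, then $G=t$ and $i_1\le i_0+O(1)$, so $v_i=\Theta(m)$.

Each $\Pi'_i$ refines $\Pi_{i_1}$, so $\mathbb E\,\nu(\Pi_i')\le\mathbb E\,\nu(\Pi_{i_1})=O(v')$. By Lemma 5, the failure probabilities sum to $O(1/C_2)\sum_{j\ge1}j^{-2}$. ∎

Assume the event of Claim 13. If $p=q$, then $S=0$ on every partition and the algorithm accepts.

From now on let $d_{TV}(p,q)\ge\varepsilon$. If the algorithm accepts, then
$$S(\Pi_i)\le4\xi_i\quad\text{and}\quad S(\Pi_i')\le4\xi_i'\qquad\text{for all }i.\tag5$$
Let $W\ge\varepsilon$ be the total weight of the bumps. Call a bump *visible* if $\ell_R(B)\le i_1$, and *hidden* otherwise. We treat the two kinds in turn.

**Claim 14.** *With probability at least $99/100$, (5) implies that the visible bumps have total weight at most $W/4$.*

*Proof.* Assign each bump that meets $R$ to the least $i\in\{\min(0,i_0),\dots,0\}$ such that it meets $R_i$. Assign every other visible bump to its level. By Lemma 7, $\Pi_i$ resolves the bumps assigned to $i$. Let $\Lambda_i$ be the total cost given by that lemma. We show that with probability at least $99/100$,
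$$\Lambda_i=O\big(k\min\{1,2^{i-i_0}\}\big)\qquad\text{for all }i.\tag6$$

Suppose $m\le k$. With probability at least $99/100$ we have $\#R\le100m$. Applying Lemma 10(b) to each half of each piece then gives $\Lambda_i=O(\min\{k,2^i(m+t)\})$, which is (6).

Suppose $m>k$. Bumps that miss $R$ cost $O(k)$ in total. Bumps assigned to $i_0$ cost $O(\#R_{i_0})$, which has expectation $O(k)$. For $i_0<i\le0$, the sets $R_{i-1}$ and $R_i\setminus R_{i-1}$ are independent samples of rate $2^{i-1}m$. So the expected contribution of a bump $B$ to $\Lambda_i$ is $O(ye^{-y})$, where $y=2^{i-1}m\mu(B)$. Since $y$ doubles with $i$, these contributions sum to $O(1)$ for each bump. Thus $\mathbb E\sum_i\Lambda_i=O(k)$, and Markov's inequality gives (6).

By (6), $\Lambda_i\sqrt{v_i}=O(k\sqrt V\,2^{-|i-i_0|/2})$. Lemma 11(b) and (5) now bound the visible weight by
$$O\Big(\frac{\sqrt{C_2k}\;V^{1/4}}m\Big)\sum_i(1+|i-i_0|)\,2^{-|i-i_0|/4}=O\big(\sqrt{C_2}\big)\max\Big\{\frac{k^{1/2}}{m^{3/4}},\frac{k^{1/4}}{m^{1/2}}\Big\}.$$
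By the first two terms of $N$, this is $O(\varepsilon\sqrt{C_2/C_1})$, which is at most $W/4$. ∎

**Claim 15.** *With probability at least $98/100$, (5) implies that the hidden bumps have total weight less than $3W/4$.*

*Proof.* Cut each half of each piece into *blocks* of $L$ consecutive cells, the last of which may be shorter. The number of blocks is $O(t+k/L)$, so it is at most $C_3G$ for an absolute constant $C_3$. The *prefix* of a block is its longest initial run of $\mu$-mass at most $10/m$. It may be empty.

Consider a bump that is not in the prefix of its block. The cells of the block up to and including it meet $R$ with probability at least $1-e^{-10}$. In that case the bump is visible, by Lemma 10(a) and $i_2\le i_1$. By Markov's inequality, with probability at least $99/100$ the hidden bumps outside the prefixes have weight at most $W/4$.

Fix such an $R$, and suppose the hidden bumps have weight at least $3W/4$. We show that (5) fails with probability at least $99/100$ over $R'$.

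For a prefix $U$, let $w_U$ be the weight of its hidden bumps, so that $\sum_Uw_U\ge\varepsilon/2$. Keep only the prefixes with $w_U\ge\varepsilon/(4C_3G)$. Their weights sum to at least $\varepsilon/4$. In each of them, let $B_U$ be the first hidden bump at which the cumulative hidden weight reaches $w_U/2$. Let $U^-$ be the part of $U$ up to and including $B_U$. Then $\mu(U^-)\ge w_U/4$, and the hidden bumps of $U$ from $B_U$ onwards have weight at least $w_U/2$.

Say that $U$ *succeeds* if it contains exactly one point of $R'$, and that point lies in $U^-$. These events are independent, and
$$\Pr[U\text{ succeeds}]=m\mu(U^-)\,e^{-m\mu(U)}\ge e^{-10}mw_U/4.$$
The expected number of successes is therefore at least $e^{-10}\varepsilon m/16$. Since $\varepsilon m\ge C_1$, Chebyshev's inequality shows that at least $H=\lceil e^{-10}\varepsilon m/32\rceil$ prefixes succeed with probability at least $99/100$.

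Choose $H$ successful prefixes, and in each select the hidden bumps from $B_U$ onwards. The selected bumps have total weight $\Omega(H\varepsilon/G)$. By Lemma 10, each has $\ell_{R'}(B)\le i_2$, and $O(H2^i)$ of them have $\ell_{R'}(B)=i$.

By Lemma 7, $\mathcal W_i(R')$ resolves a selected bump $B$ with $\ell_{R'}(B)=i$ at cost $512$. Since $B$ is hidden, $\operatorname{dist}(B,\bar R)>2^{i_1-1}|B|$. By (1), every bin of $\Pi_{i_1}$ meeting $B$ is then longer than $|B|/64$. All bins are dyadic, so passing to $\Pi_i'$ cuts each resolving bin into at most $64$ parts. Thus $\Pi'_i$ resolves the selected bumps of level $i$ at total cost $O(H2^i)$.

If (5) held, Lemma 11(b) would give
$$\frac{H\varepsilon}G=O\Big(\frac1m\Big)\sum_{i=0}^{i_2}\sqrt{H2^i\xi_i'}=O\Big(\frac{\sqrt{C_2HL}\,(v')^{1/4}}m\Big).$$
Since $H=\Omega(\varepsilon m)$, this implies
$$(\varepsilon m)^3=O\big(C_2\,G^2L\sqrt{v'}\big).\tag7$$

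Suppose $G=t$. Then $L=D$, and the right side of (7) is $O(C_2t^2D\sqrt{\min\{m,t\}})$. But the third term of $N$ ensures that either $(\varepsilon m)^3\ge C_1^{5/2}t^2D\sqrt m$ or $(\varepsilon m)^3\ge C_1^3t^2D\sqrt t$.

Suppose instead that $G=\varepsilon m$. Using $L\le k/G+1$, we get from (7) that
$$1=O(C_2)\Big(\frac k{\varepsilon^2m^{3/2}}+\frac1{\sqrt{\varepsilon m}}\Big)=O\big(C_2/\sqrt{C_1}\big).$$
In both cases we have a contradiction when $C_1$ is large. ∎

The visible and hidden bumps together have weight $W$. So (5) fails on the events of Claims 14 and 15, and the algorithm rejects. The total failure probability is at most $5/100$. This proves Theorem 8. ∎

## 4 Applications

A mixture of $s$ distributions that are $(\tau,t)$-piecewise degree-$d$ is $(\tau,st)$-piecewise degree-$d$ [CDSS14]. Theorem 8 therefore tests such mixtures with $O(N(st,d,\varepsilon))$ samples. In this section we compare our bound with what is possible when the tester has more information, or less.

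### 4.1 The price of unknown breakpoints.

**Corollary 16.** *Let $k\ge2$ and $\varepsilon\le\varepsilon_0$. If the breakpoints are given to the tester, the sample complexity is $\Theta(k^{2/3}/\varepsilon^{4/3}+\sqrt k/\varepsilon^2)$. If $D\ge\sqrt t$, the same bound holds when they are unknown. For fixed $\varepsilon$, not knowing them costs a factor $\Theta\big(1+(t/D^2)^{2/15}\big)$.*

*Proof.* Given the breakpoints, the tester knows the $O(k)$ cells. By Lemma 11(a), it suffices to run the tester of [CDVV14] on them. The matching lower bound in Appendix A.1 uses evenly spaced breakpoints. If $D\ge\sqrt t$, then $t^{5/6}D^{1/3}\le k^{2/3}$, so the third term of $N$ is at most the second. Finally, $t^{4/5}D^{2/5}/k^{2/3}=(t/D^2)^{2/15}$. ∎

### 4.2 Rank tests are suboptimal.

A *rank tester* sorts the pooled samples and sees only which distribution each one came from. For a single polynomial and constant $\varepsilon$, Theorem 8 needs $O(d^{2/3})$ samples. Rank testers need polynomially more.

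**Theorem 17.** *For $t\ge1$, $d\ge2$ and $\varepsilon\le1/130$, every rank tester for closeness of $t$-piecewise degree-$d$ densities uses $\Omega(k^{4/5})$ samples.*

*Proof.* We build a polynomial version of the balanced pattern of [DKN15b]. Let $n=\lfloor d/2\rfloor$ and $\Psi=(1-x^2)(1-T_{2n})/2$, so that $\Psi(\cos\theta)=\sin^2\theta\,\sin^2n\theta$. Both $\Psi$ and $\Psi'$ vanish at the points $\cos(j\pi/n)$, $0\le j\le n$. These points cut $[-1,1]$ into intervals $B$ of length at most $\pi/n$, and on each of them $\int_B\Psi''=\int_Bx\Psi''=0$.

The Chebyshev differential equation gives $2\Psi''=(4n^2+2)T_{2n}+3xT_{2n}'-2$, so $|\Psi''|\le10n^2$. Also $\int_B|\Psi''|\ge\max_B\Psi/|B|$. Evaluating $\Psi$ at the angles $(j+\frac12)\pi/n$ and summing gives $\|\Psi''\|_1\ge n^2/(2\pi)$.

Let $g$ consist of $t$ horizontally compressed copies of $\Psi''/(10n^2)$ on equal subintervals of $[-1,1)$. Then $p=(1+g)/2$ and $q=(1-g)/2$ are $t$-piecewise degree-$d$ densities with $d_{TV}(p,q)\ge1/(40\pi)>1/130$. The domain is divided into *short intervals* of length $O(1/k)$, on each of which $g$ is orthogonal to affine functions.

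Take samples of rate $m=ck^{4/5}$ from $p$ and $q$, where $c$ is a small constant. We may assume that $m$ is large. The pooled points form a uniform Poisson process, and a point at $x$ carries a sign of mean $g(x)$ that records its source. If a short interval has at most two points, their signs in sorted order are independent and uniform. Indeed, each order statistic has an affine density, so each sign has mean zero, and the product of two signs has mean $(g(B)/|B|)^2=0$.

Merge consecutive short intervals into at most $2m$ groups, each of length between $1/m$ and $3/m$. Given that a group has $j$ points, three of them share a short interval with probability $O(j^3m^2/k^2)$. So the sign sequence of the group is this close to uniform in total variation distance, and its $\chi^2$-divergence from uniform is $O(2^jj^6m^4/k^4)$. The count $j$ is Poisson with mean at most $3$, so the average over $j$ is $O(m^4/k^4)$.

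The groups are independent. Hence their sign sequences have total KL-divergence $O(m^5/k^4)=O(c^5)$ from those obtained when $p=q$ is uniform. By Pinsker's inequality, the two cases cannot be distinguished. With high probability these sequences contain $m/2$ points from each source, so by subsampling they can simulate any rank tester that uses at most $m/2$ samples. ∎

## A Omitted proofs

### A.1 Proof of Theorem 9: the first two terms.

**Lemma 18.** *For every $d\ge0$ there are $n=\Omega(D)$ degree-$d$ densities $\varphi_1,\dots,\varphi_n$ on $[-1,1)$ such that*
$$\Big\|\sum_ac_a\varphi_a\Big\|_1\ge\frac12\sum_a|c_a|\qquad\text{for all real }c_a.$$
*If $d\ge1$ we may take $n\ge2$.*

*Proof.* It suffices to find disjoint sets $E_a$ with $\varphi_a(E_a)\ge3/4$. The triangle inequality on each $E_a$ then gives the lower bound $\sum_a|c_a|(\frac34-\frac14)$.

Let $\ell$ be the largest odd integer with $2\ell-2\le d$. If $\ell<36$, use the uniform density when $d=0$, and the two densities $(1\pm x)/2$ when $d\ge1$.

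Otherwise let $K(y)=(T_\ell(y)/y)^2$, a polynomial of degree $2\ell-2$. On $[-1,1]$ we have $|T_\ell(y)|=|\sin(\ell\arcsin y)|$. So $K(y)\le y^{-2}$, and $K(y)\ge\ell^2/3$ for $|y|\le1/\ell$. Thus $K$ has mass at least $2\ell/3$ on $|y|\le1/\ell$, and at most $2\ell/9$ on $9/\ell\le|y|\le1$.

For $z\in[-\frac12,\frac12]$, the density proportional to $K((x-z)/2)$ therefore has mass at least $3/4$ within distance $18/\ell$ of $z$. Take centers $z$ spaced $36/\ell$ apart. ∎

Place a rescaled copy of this family on each of $t$ equal subintervals. This gives $tn=\Omega(k)$ densities, and $tn\ge2$. Map each distribution on $tn$ symbols to the corresponding mixture of these densities. A sample from the mixture can be simulated from one symbol, and total variation distances shrink by a factor of at most $2$. The lower bound of [CDVV14] quoted in Section 1.1 now gives $\Omega(k^{2/3}/\varepsilon^{4/3}+\sqrt k/\varepsilon^2)$.

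### A.2 Proof of Theorem 9: the third term.

We may assume that $\varepsilon\le1/1000$, that $t$ exceeds a large constant, and that $D\le\sqrt t$. If either of the last two conditions fails, the third term of $N$ is at most a constant times the second. Let $m$ be $c$ times the third term, for a small constant $c$. With $n$ as in Lemma 18, set
$$s=\lfloor(t-2)/3\rfloor,\qquad\lambda=1000\,\varepsilon m/s,\qquad h=\min\{1/2,\ m/s\}.$$
Since $m\le ct^{5/6}D^{1/3}/\varepsilon\le ct/\varepsilon$, we have $\lambda\le1$.

#### A.2.1 The construction.

We define two random pairs $(P,Q)$ of finite measures, the *null* and the *alternative*. The observer sees independent Poisson processes with intensities $P$ and $Q$, whose points carry the signs $+1$ and $-1$ respectively.

Both $P$ and $Q$ put mass $m$ uniformly on $[-1,0)$. Divide $[0,1)$ into $s$ equal *slots*, which are filled independently. Let $\varphi_{a,-1}$ and $\varphi_{a,+1}$ be $\varphi_a$ rescaled to densities on $[-1,0)$ and $[0,1)$.

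Each slot chooses $u$ uniformly from its middle half and $v$ uniformly from $[\Gamma,2\Gamma]$. We will let $\Gamma\to\infty$. A point of the slot has a *label*
$$(a,\omega,\zeta)\in[n]\times\{\pm1\}\times\{\pm1\}.$$
Its sign is $\zeta$, and its position is $u+e^{-v}y$ with $y\sim\varphi_{a,\omega}$. The intensities of the labels depend on the type of the slot.

- With probability $h$ the slot is a *decoy*. It has total intensity $1$ and chooses a uniform index $a^*\in[n]$. Each point takes $a=a^*$ with probability $1/2$, and a uniform $a$ otherwise. The coordinates $\omega,\zeta$ are independent and uniform.
- Otherwise the slot is *ordinary*. It has total intensity $\lambda$, and $(a,\omega)$ is uniform. In the null, $\zeta$ is independent and uniform. In the alternative, the slot chooses a uniform $\sigma\in\{\pm1\}^n$, and $\zeta=\sigma_a\omega$.

The measures $P,Q$ have at most $3s+2\le t$ polynomial pieces of degree $d$. They have the same total mass, which is at least $m$. Let $p,q$ be their normalizations. In the null, $p=q$.

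With probability at least $0.98$ there are at most $100m$ decoys and at least $s/4$ ordinary slots. The total mass is then at most $52m$. In the alternative, each ordinary slot contributes at least $\lambda/2$ to $\|P-Q\|_1$, by Lemma 18. Hence
$$d_{TV}(p,q)\ge\frac{s\lambda/8}{104\,m}\ge\varepsilon.$$

With probability at least $0.99$ the observer gets at least $m/2$ points of each sign. Given their numbers, these are independent draws from $p$ and $q$. A tester using at most $m/2$ samples would thus distinguish the null from the alternative with advantage greater than $1/4$. We show that this is impossible.

#### A.2.2 Indistinguishability.

Define the *summary* of a slot with $j$ points as follows. If $j\le2$, it is the list of signs from left to right. If $j\ge3$, it is the list of labels in random order.

**Claim 19.** *There is a randomized map, the same for the null and the alternative, that generates the observed points of a slot from its summary with total variation error $o(1)$ as $\Gamma\to\infty$.*

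*Proof.* For $j\ge3$, draw $u$, $v$ and the $y$'s afresh, which is exact. For $j=1$, the position has a law within $o(1)$ of the law of $u$, whatever the label.

For $j=2$, condition on the labels and on the values $y_1<y_2$. The positions $x_1<x_2$ satisfy
$$\big(x_1,\,-\log(x_2-x_1)\big)=\big(u+e^{-v}y_1,\ v-\log(y_2-y_1)\big).$$
The first coordinate is shifted by at most $e^{-\Gamma}$ within a fixed range. The second is shifted by a constant within a range of length $\Gamma$. So this pair has a law within $o(1)$ of the law of $(u,v)$, which does not depend on the conditioning. Dominated convergence completes the proof. ∎

**Claim 20.** *The $\chi^2$-divergence of the alternative summary of a slot from its null summary is $O(\lambda^6/(hn^2))$.*

*Proof.* The two laws agree on summaries with $j\le2$. In an ordinary slot of the alternative, the signs before sorting are independent and uniform, because the $\omega$'s are. The two sorted lists with unequal signs are equally likely, by the symmetry $\sigma\mapsto-\sigma$.

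For $j\ge3$, the laws agree on lists whose indices $a$ are distinct, because the $\sigma_a$ are independent. There are at most $(4n)^jj^2/n$ other lists. For each of them, the two probabilities differ by at most
$$\frac{\lambda^j}{j!}\,(2n)^{-j}.$$
A decoy whose $a^*$ is a repeated index of the list shows that its null probability is at least
$$\frac h{e\,j!}\cdot4^{-j}\cdot\frac1n\cdot\frac14\,(2n)^{-(j-2)}=\frac{hn}{e\,j!}\,(8n)^{-j}.$$
Since $\lambda\le1$, the divergence is at most
$$\frac e{hn^2}\sum_{j\ge3}\frac{j^2(8\lambda^2)^j}{j!}=O\Big(\frac{\lambda^6}{hn^2}\Big).\qquad∎$$

The slots are independent, and KL-divergence is at most $\chi^2$-divergence. So the two collections of summaries have KL-divergence
$$O\Big(\frac{s\lambda^6}{hn^2}\Big)=O\Big(\frac{\varepsilon^6m^6}{t^4D^2\min\{m,t\}}\Big)=O\Big(\frac{\varepsilon^6m^5}{t^4D^2}+\frac{\varepsilon^6m^6}{t^5D^2}\Big)=O(c^5).$$
The points in $[-1,0)$ are independent of the slots and have the same law in both cases. Take $c$ small and then $\Gamma$ large. By Pinsker's inequality and Claim 19, the two observations are within total variation distance $1/10$. Hence more than $m/2$ samples are necessary, which completes the proof of Theorem 9. ∎
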